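\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[a4paper,hmargin=2.5cm,vmargin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A Theory of Polarity Reversal under\\ Nested Weight-Space Ablations:\\ Sharp Counts at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ablation that has collapsed a conditional onto one branch can, when
enlarged, collapse it onto the other. Khemais recently observed such a
\emph{polarity reversal} in trained transformers. We ask how many times it
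can happen.

We count the reversals with decision margin at least $\mu$ along a nested
chain of orthogonal-projection ablations, in smooth networks of arbitrary
width with normalized derivative bounds. If the chain edits $L$ successive
sites, the largest possible count as $\mu\to0$ is
\[
\frac{1+o(1)}{4\,(2L-1)!}\;\frac1\mu\,
\Bigl(\frac2\pi\log\frac1\mu\Bigr)^{2L-1}.
\]
For residual networks of unrestricted depth whose branches have total
Lipschitz constant $T$, it is
$\mu^{-1}\exp\bigl((4+o(1))\sqrt{T\log(1/\mu)/\pi}\bigr)$. Both rates are
attained by chains that remove one direction at a time, use the same
projector at every site, and collapse the input pair exactly at every step.
The first is also attained, up to a factor depending on $L$, by an
RMSNorm--SwiGLU transformer with bounded weight norms. At fixed depth the
logarithms depend on the order of removal: for a random order the expected
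count is $O(1/\mu)$. The upper bounds iterate a Rademacher--Menshov
inequality through the forward and backward passes. The extremal networks
are built from the Hilbert transform.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A weight-space ablation projects a subspace out of a weight matrix, and the
experimenter must decide how large that subspace is. The natural candidates
are nested: one more singular direction, one more component, one more layer.
A conclusion drawn from one of them is informative to the extent that it
survives enlargement.

Khemais \cite{khemais1} found a case where it does not. That paper studies
pairs of inputs that take opposite branches of a conditional, and ablations
that \emph{collapse} the pair onto a single branch, the \emph{polarity} of
the collapse. In one trained transformer, editing an attention head produces
one polarity, while editing the head together with its block's MLP produces
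the other. The effect appears again on a second task. The paper shows that a
reversal forces its collapse criterion to fail for one of the two edits. It
does not ask whether further enlargement can keep reversing the outcome.

We determine how often it can, counting only collapses with margin at least
$\mu$. It is not obvious that there is any bound independent of the width.
At a single site, successive edits remove orthogonal pieces of one fixed
activation, so there is a limited amount to remove. With several sites this
argument fails. Upstream edits move the activation at a later site, and can
refill each direction just before it is removed. Our results measure this
refilling exactly to leading order.

\paragraph{A single block (Section~\ref{sec:block}).} For the head,
normalization and MLP of \cite{khemais1}, with both components edited, the
readout varies by $O(\log n)$ in total along $n$ nested ablations. The bound
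is explicit in the block's Lipschitz and curvature constants.

\paragraph{Bounds across layers (Section~\ref{sec:upper}).} Each further
site costs one logarithm in the forward pass and one in the backward pass.
With $L$ sites the total variation is $O(\log^{2L-1}n)$, and in a residual
network with a fixed Lipschitz budget it is $\exp(O(\sqrt{\log n}))$
uniformly in the depth. For $L$ sites and a random order of removal, its
expectation is bounded.

\paragraph{Sharp counts (Section~\ref{sec:sharp}).} The two worst-case
bounds are attained. The maximal numbers of reversals in the two settings
satisfy, as $\mu\to0$,
\[
\mathcal N_L(\mu)\sim
\frac{\bigl(\frac2\pi\log\frac1\mu\bigr)^{2L-1}}{4\,(2L-1)!\,\mu},
\qquad
\mathcal N^{\mathrm{res}}_T(\mu)=
\frac1\mu\exp\Bigl((4+o(1))\sqrt{\tfrac T\pi\log\tfrac1\mu}\Bigr).
\]

\medskip
Section~\ref{sec:transformer} realizes the first rate in an explicit
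transformer. The results are worst-case statements and we report no
experiments. Section~\ref{sec:discussion} sets out their scope.

\section{Related Work}
\label{sec:related}

\paragraph{Collapse and interaction.} Matched pairs, collapse, polarity and
the nested reversal are taken from \cite{khemais1}. The interaction estimate
proved there concerns one edit. Applied step by step to $n$ nested edits of
one head, it gives total variation $O(\sqrt n)$ and hence $O(\mu^{-2})$
reversals. The companion paper \cite{khemais2} bounds the curvature of a
block from its weights and gives an integral identity for the interaction of
two layers, leaving a useful multi-layer bound open. Removing one common
direction from the write-ins of all layers is the edit of Arditi et al.\
\cite{arditi}. Ahmad et al.\ \cite{ahmad} vary the strength of an
intervention along fixed directions, whereas we vary the subspace.

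\paragraph{Deletion curves.} Recording the output while input features are
removed one at a time is a standard test of attribution methods
\cite{petsiuk}. Hama et al.\ \cite{hama} study the area under such curves
and note that they can be far from monotone. These curves are instances of
our case $L=1$.

\paragraph{Orthogonal series and triangular truncation.} The first logarithm
has a classical source, the Rademacher--Menshov inequality
\cite{rademacher,menshov}. M\'oricz \cite{moricz} extended it to
non-orthogonal increments, and Lemma~\ref{lem:diagonal} is an inequality of
that kind. We include a Fourier proof, using a frequency splitting in the
manner of \cite{brezis}, because we need the leading constant. Kwapie\'n and
Pe{\l}czy\'nski \cite{kp} connected this subject to triangular truncation of
matrices, with the Hilbert matrix as extremal example. The norm of that
truncation is $(1/\pi+o(1))\log n$ \cite{acn}. For one site and a quadratic
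readout, our total variation estimate is essentially this known fact. That
random rearrangement removes a Rademacher--Menshov logarithm is an idea of
Garsia \cite{garsia}.

\paragraph{What is new here.} We know of no earlier count of reversals. The
main mathematical contributions are the treatment of several moving
projectors separated by nonlinear maps, the exponent $2L-1$ with its exact
constant, and the sharp law at unrestricted depth.

\section{Problem Formulation}
\label{sec:problem}

Norms are Euclidean or operator norms, logarithms are natural, and all
projectors are orthogonal. We write $P\le P'$ for inclusion of ranges.

A network decides between two branches by the sign of a scalar
\emph{selector} $s(x)$. A \emph{matched pair} satisfies $s(x_A)>0>s(x_B)$ in
the unedited network. An ablation replaces a weight matrix $W$ by $W(I-P)$ or
$(I-P)W$. In either case it inserts $I-P$ at one place in the computation,
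which we call a \emph{site}. A \emph{chain} of length $n$ specifies
projectors
\[
P_l^0\le P_l^1\le\dots\le P_l^n
\]
at each site $l$. A superscript $k$ marks a quantity computed in the network
edited by $(P_l^k)_l$, with everything downstream recomputed.

\begin{definition}[Reversals]
A chain of length $n$ has \emph{$n$ reversals at margin $\mu>0$} on a matched
pair if, for some sign $\sigma$,
\[
\sigma(-1)^k s^k(x)\ge\mu
\qquad\text{for all }0\le k\le n\text{ and }x\in\{x_A,x_B\}.
\]
Its collapses are \emph{exact} if $s^k(x_A)=s^k(x_B)$ for every $k$.
\end{definition}

A subsequence of a chain is a chain, so intermediate edits that fail to
collapse the pair can be discarded before counting. For either input,
\begin{equation}
\label{eq:tv}
2\mu n\;\le\;\TV:=\sum_{k=0}^{n-1}|s^{k+1}(x)-s^k(x)|.
\end{equation}
Our upper bounds concern $\TV$ for one fixed input, which we suppress.

\section{Abstract Network Models}
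\label{sec:model}

\subsection{Layered and Residual Computations}

The \emph{layered model} with $L$ sites is
\begin{equation}
\label{eq:layered}
h_1=a(x),\qquad z_l=(I-P_l)h_l,\qquad h_{l+1}=G_l(z_l),\qquad s=f(z_L).
\end{equation}
Here $h_l$ is the whole state at site $l$. In a transformer it contains the
residual stream and the edited components' activations at all positions, and
$P_l$ vanishes on the unedited coordinates. Parallel heads form one site.
The map $f$ is everything after the last site.

The \emph{residual model} has an arbitrary number $L$ of edited branches:
\begin{equation}
\label{eq:residual}
r_0=r_0(x),\qquad r_l=r_{l-1}+W_l(I-P_l)g_l(r_{l-1}),\qquad s=f(r_L).
\end{equation}
All spaces have finite but unrestricted dimension, and all maps are twice
continuously differentiable.

\subsection{Standing Assumptions}

Fix $C\ge2$. The bounds below are imposed for each input of the pair. A
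bound on a map is required only on the convex hull of the arguments that the
map receives along the chain.

\begin{assumption}[Layered model]
\label{ass:layered}
\[
\|(P_1^n-P_1^0)a(x)\|\le1,\qquad \|DG_l\|\le1,\qquad \|D^2f\|\le1,
\]
and $\|h_l^k\|$, $\|D^2G_l\|$ and $\|\nabla f\|$ are at most $C$.
\end{assumption}

The three unit bounds are normalizations. If they are $\eta$, $K_l$ and
$\Lambda$ instead, rescaling the states and the selector changes $C$ and
replaces $\mu$ by $\mu/(\Lambda\eta^2K_1^2\cdots K_{L-1}^2)$.

\begin{assumption}[Residual model]
\label{ass:residual}
There are $\beta_l\ge0$ with $\sum_l\beta_l\le T$ such that
\[
\|W_l\|\le1,\qquad \|Dg_l\|\le\beta_l,\qquad
\|g_l\|,\|D^2g_l\|\le C\beta_l,\qquad \|\nabla f\|,\|D^2f\|\le C.
\]
\end{assumption}

Let $\mathcal N_L(\mu)$ be the supremum of the number of reversals at margin
$\mu$ over all networks, pairs and chains satisfying
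Assumption~\ref{ass:layered}. Define $\mathcal N_T^{\mathrm{res}}(\mu)$ in
the same way under Assumption~\ref{ass:residual}, with the supremum taken
over all depths as well.

\begin{remark}[Two baselines]
Take one site and $\|a\|\le1$. Cauchy--Schwarz gives $\TV\le1$ if $f$ is
affine and $1$-Lipschitz, as in an additive carrier model, and
$\TV\le\sqrt n$ if $f$ is merely $1$-Lipschitz. Both bounds are attained by
deleting the coordinates of $\one/\sqrt n$ in turn. For the first, use a
gradient with alternating entries $\pm1/\sqrt n$. For the second, assign the
alternating values $\pm1/(2\sqrt n)$ to the $n+1$ states and take a Lipschitz
extension. The corresponding counts have order $\mu^{-1}$ and $\mu^{-2}$. We
will see that bounded curvature keeps the count at $\mu^{-1-o(1)}$, even with
many sites.
\end{remark}

\section{Reversals in a Single Block}
\label{sec:block}

For a finite sequence of vectors $u$, let $V(u)$ be its $2$-variation, the
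maximum of $(\sum_i\|u^{k_{i+1}}-u^{k_i}\|^2)^{1/2}$ over increasing index
sequences. The following lemma bounds what can be collected from a moving
vector by removing a fresh subspace at each time.

\begin{lemma}[Removal from a moving vector]
\label{lem:diagonal}
Let $b\ge1$ and let $\Pi^0,\dots,\Pi^b$ be projectors with mutually
orthogonal ranges, possibly zero. For all vectors $u^0,\dots,u^b$,
\[
\Bigl\|\sum_{j=0}^b\Pi^j(u^j-u^0)\Bigr\|\le\kappa_bV(u),
\qquad \kappa_b:=\frac{\log b}{\pi}+4.
\]
\end{lemma}

\begin{proof}
Write $V=V(u)$ and $\lambda_j=j/b$. Extend $u$ and $\lambda$ to $\mathbb Z$
by their endpoint values, and put $v^j=u^j-u^0-\lambda_j(u^b-u^0)$. Then $v$
vanishes outside $0<j<b$. Each $v^j$ is a convex combination of $u^j-u^0$ and
$u^j-u^b$, so $\sum_j\|v^j\|^2\le bV^2$.

For $r\ge1$, splitting into residue classes modulo $r$ gives
$\sum_j\|u^{j+r}-u^j\|^2\le rV^2$. Also
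$\sum_j(\lambda_{j+r}-\lambda_j)^2\le r^2/b$. Therefore
\[
\mathcal E:=\sum_{r\ge1}\sum_j\frac{\|v^{j+r}-v^j\|^2}{r^2}
\le V^2\Bigl[\sum_{r\le b}\frac{(\sqrt r+r/\sqrt b)^2}{r^2}
+\sum_{r>b}\frac{4b}{r^2}\Bigr]\le V^2(\log b+10).
\]
Let $\hat v(\theta)=\sum_jv^je^{-\mathrm ij\theta}$ for $|\theta|\le\pi$. By
Parseval,
\[
\mathcal E=\int w(\theta)\|\hat v(\theta)\|^2\frac{d\theta}{2\pi},
\qquad
w(\theta)=\sum_{r\ge1}\frac{2-2\cos r\theta}{r^2}
=\pi|\theta|-\frac{\theta^2}2 .
\]
Direct integration gives
$\int_{|\theta|>\pi/b}w^{-1}\,\frac{d\theta}{2\pi}=\pi^{-2}\log(2b-1)$. The
operator $\sum_je^{\mathrm ij\theta}\Pi^j$ is a contraction. Fourier
inversion, followed by Cauchy--Schwarz on $|\theta|\le\pi/b$ and on its
complement, now gives
\[
\Bigl\|\sum_j\Pi^jv^j\Bigr\|\le\int\|\hat v\|\frac{d\theta}{2\pi}
\le V+\frac V\pi\sqrt{(\log b+10)\log(2b-1)}
\le V\Bigl(\frac{\log b}\pi+3\Bigr).
\]
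Finally $\|\sum_j\lambda_j\Pi^j(u^b-u^0)\|\le V$.
\end{proof}

Consider the block of \cite{khemais1}. A head with activation $a$ and output
matrix $W$ contributes to the post-attention residual $r_1$, and $g$ is the
normalization followed by the MLP. Editing the head by a chain $P^k$ and the
MLP by a chain $Q^k$ gives
\[
r^k=r_1-WP^ka,\qquad
s^k=\bigl\langle\psi,\;r^k+(I-Q^k)g(r^k)\bigr\rangle+\text{const}.
\]

\begin{theorem}[Single-block bound]
\label{thm:block}
Let $\|\psi\|\le1$ and $\eta=\|W\|\,\|(P^n-P^0)a\|$. If $\|Dg\|\le K$ and
$\|D^2g\|\le\Lambda$ on the convex hull of the $r^k$, then
\[
\TV\le(2K\eta+\Lambda\eta^2)\Bigl(\frac{\log n}\pi+4\Bigr)
+(1+K)\eta+\|g(r^0)\|+\tfrac12\Lambda\eta^2 .
\]
\end{theorem}

\begin{proof}
Put $p^k=\psi+Dg(r^k)^\top(I-Q^k)\psi$, and let $\delta$ denote the change
from $k$ to $k+1$. By Taylor's theorem,
\[
|\delta s|\le|\langle\delta P\,W^\top p^k,\delta P\,a\rangle|
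+|\langle\delta Q\,\psi,\delta Q\,g(r^{k+1})\rangle|
+\tfrac12\Lambda\|\delta r\|^2 .
\]
The sequences $P^ka$ and $Q^k\psi$ have orthogonal increments. Hence
$V(r)\le\eta$, $V(g(r))\le K\eta$ and $V(p)\le K+\Lambda\eta$. Sum over $k$
and apply Cauchy--Schwarz and then Lemma~\ref{lem:diagonal}:
\[
\TV\le\eta\bigl(\|p^0\|+\kappa_nV(p)\bigr)
+\|g(r^0)\|+\kappa_nV(g(r))+\tfrac12\Lambda\eta^2 .
\]
It remains to use $\|p^0\|\le1+K$.
\end{proof}

\section{Reversals across Layers}
\label{sec:upper}

\subsection{Variation scale by scale}

To obtain sharp constants we keep track of variation separately at each
scale. Fix an integer $b\ge2$, and put $\kappa=\kappa_b$ and
$m=\lceil\log n/\log b\rceil$. For a sequence $u^0,\dots,u^n$ at a site with
projectors $P^k$, and for $j\ge0$, define
\[
V_j(u)=\max\Bigl(\sum_{i<b^j}\|u^{k_{i+1}}-u^{k_i}\|^2\Bigr)^{1/2},
\qquad
U_j(u)=\max\Bigl\|\sum_{i<b^j}(P^{k_{i+1}}-P^{k_i})u^{k_i}\Bigr\|,
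\]
where both maxima are over $0\le k_0\le\dots\le k_{b^j}\le n$. The summands
in $U_j$ are orthogonal, and $U_0(u)\le\max_k\|u^k\|$. We write $(I-P)u$ for
the sequence $(I-P^k)u^k$.

\begin{lemma}[Passage through one site]
\label{lem:site}
For every $j\ge0$,
\[
U_j(u)\le U_0(u)+\kappa\sum_{i=1}^jV_i(u),
\qquad
V_j\bigl((I-P)u\bigr)\le V_j(u)+U_j(u).
\]
\end{lemma}

\begin{proof}
For $j\ge1$, group the $b^j$ steps into $b^{j-1}$ consecutive blocks of $b$
steps. Replacing each $u^{k_i}$ by the first vector of its block gives a sum
of norm at most $U_{j-1}(u)$. By Lemma~\ref{lem:diagonal}, the error in a
block is at most $\kappa$ times the $2$-variation of that block, and errors
from different blocks are orthogonal. The subsequences realizing these
$2$-variations may be taken to contain the endpoints of their blocks. They
then concatenate to a sequence with at most $b^j$ steps. Thus
$U_j(u)\le U_{j-1}(u)+\kappa V_j(u)$, which proves the first claim. The
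second follows from
\begin{equation}
\label{eq:product}
(I-P')u'-(I-P)u=(I-P')(u'-u)-(P'-P)u
\end{equation}
and the triangle inequality in $\ell^2$.
\end{proof}

\subsection{Fixed depth}

In the layered model the backward pass computes
\[
p_L=\nabla f(z_L),\qquad p_l=DG_l(z_l)^\top(I-P_{l+1})p_{l+1}.
\]
Assumption~\ref{ass:layered} gives $\|p_l\|\le C$.

\begin{lemma}[One step]
\label{lem:step}
Take two members $(P_l)$ and $(P_l')$ of a chain satisfying
Assumption~\ref{ass:layered}, in either order. Write $P_l'-P_l=\pm\Pi_l$ with
$\Pi_l$ a projector, and let $\delta$ denote the primed value minus the
unprimed one. Then
\[
|\delta s|\le\sum_{l=1}^L\|\Pi_lp_l\|\bigl(\|\Pi_lh_l\|+\|\delta h_l\|\bigr)
+\frac{C^2}2\sum_{l=1}^L\|\delta z_l\|^2 .
\]
\end{lemma}

\begin{proof}
Taylor's theorem gives
$|\delta s-\langle p_L,\delta z_L\rangle|\le\frac12\|\delta z_L\|^2$. Since
$\delta z_l=(I-P_l)\delta h_l\mp\Pi_lh_l'$,
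\[
\langle p_l,\delta z_l\rangle=\langle(I-P_l)p_l,\delta h_l\rangle
\mp\langle\Pi_lp_l,\Pi_l(h_l+\delta h_l)\rangle .
\]
The first term on the right vanishes for $l=1$. For $l>1$ it differs from
$\langle p_{l-1},\delta z_{l-1}\rangle$ by at most
$\frac12C^2\|\delta z_{l-1}\|^2$. Iterate from $l=L$ down to $l=1$.
\end{proof}

\begin{proposition}[Total variation at fixed depth]
\label{prop:fixed}
For fixed $L$ and $C$, uniformly under Assumption~\ref{ass:layered}, as
$n\to\infty$,
\[
\TV\le(c_L+o(1))\log^{2L-1}n,
\qquad c_L:=\frac{2^{2L-2}}{\pi^{2L-1}(2L-1)!}.
\]
\end{proposition}

\begin{proof}
Implied constants depend only on $L,C,b$. Say that a quantity $X_j$ has
\emph{growth $0$} if $X_j\le1$ for all $j\ge0$, and \emph{growth $r\ge1$} if
\[
X_j\le\frac{(\kappa j)^r}{r!}+O\bigl((1+j)^{r-1}\bigr)
\qquad\text{for all }j\ge0 .
\]
By Lemma~\ref{lem:site}, if $\|u^k\|\le C$ and $V_j(u)$ has growth $r$, then
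$U_j(u)$ and $V_j((I-P)u)$ have growth $r+1$.

\emph{Forward pass.} The sequence $h_1$ is constant, so $V_j(h_1)=0$ and
$V_j(z_1)\le U_j(h_1)\le1$. Moreover $V_j(h_{l+1})\le V_j(z_l)$. By
induction, $U_j(h_l)$ and $V_j(z_l)$ have growth $l-1$, and $V_j(h_l)$ has
growth $l-2$ for $l\ge2$.

\emph{Backward pass.} We claim that $V_j(p_l)$ has growth $2L-l-1$, so that
$U_j(p_l)$ has growth $2L-l$. For $l=L$ this follows from
$V_j(p_L)\le V_j(z_L)$. For $l<L$,
\[
V_j(p_l)\le V_j\bigl((I-P_{l+1})p_{l+1}\bigr)+C^2V_j(z_l).
\]
The first term has growth $2L-l-1$ by downward induction. The second is
absorbed in its error, because $l-1\le2L-l-2$.

Sum Lemma~\ref{lem:step} over the $n\le b^m$ steps and use Cauchy--Schwarz:
\begin{align*}
\TV&\le\sum_{l=1}^LU_m(p_l)\bigl(U_m(h_l)+V_m(h_l)\bigr)
+\frac{C^2}2\sum_{l=1}^LV_m(z_l)^2\\
&\le(\kappa m)^{2L-1}\sum_{l=1}^L\frac1{(l-1)!\,(2L-l)!}+O(m^{2L-2}).
\end{align*}
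The last sum equals $2^{2L-2}/(2L-1)!$, and
$\kappa m=(1/\pi+4/\log b)\log n+O(1)$. Let $n\to\infty$ and then
$b\to\infty$.
\end{proof}

\subsection{Unrestricted depth}

\begin{proposition}[Total variation in a residual network]
\label{prop:residual}
For fixed $T>0$ and $C$, uniformly in the depth under
Assumption~\ref{ass:residual}, as $n\to\infty$,
\[
\TV\le\exp\Bigl((4+o(1))\sqrt{\tfrac T\pi\log n}\Bigr).
\]
\end{proposition}

\begin{proof}
Implied constants depend only on $T,C,b$. For $\theta>0$ put
\[
[u]=\sup_{j\ge0}e^{-\theta j}V_j(u),\qquad
\Gamma=1+\kappa+\kappa/\theta,\qquad T_l=\beta_1+\dots+\beta_l .
\]
Since $(1-e^{-\theta})^{-1}\le1+1/\theta$, Lemma~\ref{lem:site} gives
\begin{equation}
\label{eq:weighted}
V_j\bigl((I-P)u\bigr)\le V_j(u)+U_j(u)
\le e^{\theta j}\bigl(\max_k\|u^k\|+\Gamma[u]\bigr).
\end{equation}

\emph{Forward pass.} Let $h_l=g_l(r_{l-1})$, so that
$\|h_l^k\|\le C\beta_l$ and $[h_l]\le\beta_l[r_{l-1}]$. By
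\eqref{eq:weighted}, $C+[r_l]\le(1+\Gamma\beta_l)(C+[r_{l-1}])$. As
$[r_0]=0$,
\[
C+[r_l]\le Ce^{\Gamma T_l},\qquad
V_m(h_l)+U_m(h_l)\le C\Gamma\beta_l\,e^{\theta m+\Gamma T_l}.
\]

\emph{Backward pass.} Let $p_L=\nabla f(r_L)$, $q_l=W_l^\top p_l$ and
$p_{l-1}=p_l+Dg_l(r_{l-1})^\top(I-P_l)q_l$. Then $\|p_l^k\|\le Ce^T$ and
$[p_L]\le C^2e^{\Gamma T}$. By \eqref{eq:weighted} and the bound on $D^2g_l$,
\[
[p_{l-1}]\le(1+\Gamma\beta_l)[p_l]+\beta_lCe^T\bigl(1+C[r_{l-1}]\bigr).
\]
The last term is $O(\beta_le^{\Gamma T})$. Hence
$[p_l]=O(e^{\Gamma(2T-T_l)})$ and
$U_m(q_l)=O(\Gamma e^{\theta m+\Gamma(2T-T_l)})$.

For one step of the chain, with $\Pi_l=\delta P_l$, Taylor's theorem gives
$\delta s=\langle p_L,\delta r_L\rangle+O(\|\delta r_L\|^2)$ and
\[
\langle p_l,\delta r_l\rangle=\langle p_{l-1},\delta r_{l-1}\rangle
-\langle\Pi_lq_l,\Pi_l(h_l+\delta h_l)\rangle
+O\bigl(\beta_l\|\delta r_{l-1}\|^2\bigr).
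\]
Since $\delta r_0=0$, summing over layers and steps yields
\begin{align*}
\TV&\le\sum_lU_m(q_l)\bigl(U_m(h_l)+V_m(h_l)\bigr)
+O\Bigl(V_m(r_L)^2+\sum_l\beta_lV_m(r_{l-1})^2\Bigr)\\
&=O\bigl(\Gamma^2e^{2\theta m+2\Gamma T}\bigr).
\end{align*}
The choice $\theta=\sqrt{\kappa T/m}$ gives
$\TV=O(m\,e^{4\sqrt{T\kappa m}})$. Let $n\to\infty$ and then $b\to\infty$.
\end{proof}

\subsection{Random order}

\begin{proposition}[No logarithms in random order]
\label{prop:random}
At each site let $P_l^0,\Pi_l^1,\dots,\Pi_l^n$ have mutually orthogonal
ranges. For $S\subseteq\{1,\dots,n\}$ put
$P_l^S=P_l^0+\sum_{i\in S}\Pi_l^i$. The initial segments of an ordering of
$\{1,\dots,n\}$ define a chain. Suppose that all these chains satisfy
Assumption~\ref{ass:layered}. For a uniformly random ordering,
$\mathbb E\,\TV\le2C^4L^3$. In particular, the largest number of reversals at
margin $\mu$ in a subchain has expectation at most $C^4L^3/\mu$.
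\end{proposition}

\begin{proof}
Fix $S$ and let $\delta_i$ denote the change caused by toggling the index
$i$. At $S$, both $\sum_i\|\Pi_l^ih_l\|^2$ and $\sum_i\|\Pi_l^ip_l\|^2$ are at
most $C^2$. By \eqref{eq:product} and induction on $l$,
\[
\sum_i\|\delta_ih_l\|^2\le(l-1)^2C^2,\qquad
\sum_i\|\delta_iz_l\|^2\le l^2C^2 .
\]
Lemma~\ref{lem:step} then gives
$\sum_i|\delta_is|\le C^2L^2+\frac12C^4L^3\le C^4L^3$.

Given the set of the first $k$ indices, the next index is uniform among
$n-k$ choices. Given the set of the first $k+1$ indices, the last of them is
uniform among $k+1$ choices. Therefore
$\mathbb E|s^{k+1}-s^k|\le C^4L^3/\max(n-k,k+1)\le2C^4L^3/n$. Sum over $k$
and apply \eqref{eq:tv}.
\end{proof}

\section{Sharp Reversal Counts}
\label{sec:sharp}

The extremal networks carry two registers whose contributions to the selector
cancel. The chain removes a coordinate from one register and then the
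matching coordinate from the other, so it alternately breaks and restores the
cancellation. The Hilbert transform concentrates each register on the
coordinate that is about to be removed.

\subsection{The Hilbert transform near an edge}

On $L^2(0,N)$ let
$\mathcal Hw(t)=\frac1\pi\,\mathrm{p.v.}\!\int_0^N\frac{w(y)}{y-t}\,dy$. This
is a compression of the Hilbert transform, hence an antisymmetric
contraction. Let $E$ be the projector onto the functions that are constant on
each cell $(j-1,j)$. We identify these functions with vectors of length $N$
and put $H_N=E\mathcal HE$. The matrix $H_N$ is real and antisymmetric, and
$\|H_N\|\le1$. Its $(i,j)$ entry depends only on $j-i$, so the trailing
$N\times N$ block of $H_d$ is $H_N$.

We use one classical integral \cite[Ch.~4]{tricomi}, which extends from real
to complex $\alpha$ by analyticity. For $0<|\alpha|<\frac12$,
\begin{equation}
\label{eq:tricomi}
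\mathcal H\Bigl[\Bigl(\frac{N-t}t\Bigr)^{\alpha}\Bigr]
=\cot(\pi\alpha)\Bigl(\frac{N-t}t\Bigr)^{\alpha}-\frac1{\sin\pi\alpha}.
\end{equation}

\begin{lemma}[Resolvent at the first coordinate]
\label{lem:resolvent}
Fix $c>0$. As $N\to\infty$, uniformly for complex $|\tau|\le c/\sqrt{\log N}$,
\[
e_1^\top(I-\tau H_N)^{-1}\one
=N^{\tau/\pi}+O\bigl(|\tau|N^{|\operatorname{Re}\tau|/\pi}\bigr).
\]
\end{lemma}

\begin{proof}
Let $\alpha=\frac1\pi\arctan\tau$, so that $|\alpha|\le\frac14$ for large
$N$. Put $M=N^{|\operatorname{Re}\alpha|}$ and
$w(t)=\cos(\pi\alpha)((N-t)/t)^\alpha$. By \eqref{eq:tricomi},
$w-\tau\mathcal Hw=1$.

On $(1,N-1)$ we have $|w'(t)|=O(|\alpha|M/\min(t,N-t))$. On $(0,1)$,
\[
|w(t)-N^\alpha|=O\bigl(|\alpha|M\,t^{-1/4}(1+|\log t|)\bigr),
\]
and $|w(N-t)-N^{-\alpha}|$ obeys the same bound. Squaring and summing over
the cells gives $\|w-Ew\|_{L^2}=O(|\alpha|M)$. The estimate on $(0,1)$ also
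gives $e_1^\top Ew=N^\alpha+O(|\alpha|M)$. Since
\[
(I-\tau H_N)Ew=\one+\tau E\mathcal H(w-Ew),
\]
the vector $(I-\tau H_N)^{-1}\one$ differs from $Ew$ by $O(|\alpha|M)$ in
norm. Finally, $\alpha=\tau/\pi+O(|\tau|^3)$ and
$|\tau|^3\log N\le c^2|\tau|$.
\end{proof}

\begin{corollary}
\label{cor:edge}
Fix an integer $j\ge0$ and a real $\beta>0$. As $N\to\infty$, uniformly over
integers $J\ge\log^2N$,
\begin{align}
\omega_j:=e_1^\top H_N^j\one&=\frac{\log^jN}{\pi^jj!}+O(\log^{j-1}N),
\label{eq:powers}\\
e_1^\top\Bigl(I+\frac\beta JH_N\Bigr)^{J}\one
&=\exp\Bigl((2+o(1))\sqrt{\tfrac\beta\pi\log N}\Bigr).
\label{eq:flow}
\end{align}
\end{corollary}

\begin{proof}
For a polynomial $F$, the number $e_1^\top F(H_N)\one$ is the average of
$F(1/\tau)\,e_1^\top(I-\tau H_N)^{-1}\one$ over any circle $|\tau|=t<1$. The
radius $1/\log N$ gives \eqref{eq:powers}.

For \eqref{eq:flow}, put $Y=\sqrt{\beta\log N/\pi}$ and
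$\tau=(\beta/Y)e^{\mathrm i\phi}$. Then
$N^{\tau/\pi}=\exp(Ye^{\mathrm i\phi})$, and
$(1+\beta/(J\tau))^J=(1+o(1))\exp(Ye^{-\mathrm i\phi})$ because $Y^2/J\to0$.
The integrand is therefore $e^{2Y\cos\phi}+o(1+e^{2Y\cos\phi})$, uniformly in
$\phi$. Its average is $e^{(2+o(1))Y}$.
\end{proof}

\subsection{The two laws}

\begin{theorem}[Reversal count at fixed depth]
\label{thm:fixed}
For every $L\ge1$ and $C\ge2$, as $\mu\to0$,
\[
\mathcal N_L(\mu)=\frac{1+o(1)}{4\,(2L-1)!}\;\frac1\mu\,
\Bigl(\frac2\pi\log\frac1\mu\Bigr)^{2L-1}.
\]
The lower bound is attained with linear $G_l$, quadratic $f$, exact
collapses, and one chain with rank-one increments shared by all sites.
\end{theorem}

\begin{proof}
The claimed value is $(c_L/2+o(1))\,\mu^{-1}\log^{2L-1}(1/\mu)$. By
\eqref{eq:tv} and Proposition~\ref{prop:fixed}, $n$ reversals require
$2\mu n\le(c_L+o(1))\log^{2L-1}n$. This forces
$\log n\le(1+o(1))\log(1/\mu)$, and the upper bound follows.

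For the lower bound fix $\epsilon\in(0,1)$ and put
\[
d=\Bigl\lfloor(1-\epsilon)\frac{c_L}{4\mu}\log^{2L-1}\frac1\mu\Bigr\rfloor .
\]
On states $(u,v,\xi)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ define
\begin{equation}
\label{eq:network}
\begin{gathered}
a(x)=\Bigl(\frac{\one}{\sqrt{2d}},\frac{\one}{\sqrt{2d}},\pm1\Bigr),\qquad
G_l(u,v,\xi)=(H_d^\top v,\,H_du,\,\xi),\\
f(u,v,\xi)=(-1)^{L-1}v^\top H_du+\xi-\mu,
\end{gathered}
\end{equation}
with sign $+$ for $x_A$ and $-$ for $x_B$. At every site let $P^k$ project
onto the first $k+1$ coordinates of the list
\begin{equation}
\label{eq:list}
\xi,\;u_1,\;v_1,\;u_2,\;v_2,\;\dots
\end{equation}
Assumption~\ref{ass:layered} holds, since $\|H_d\|\le1$ and $\|(u,v)\|\le1$
throughout. Every $P^k$ removes $\xi$, so $s^k(x_A)=s^k(x_B)$.

Let $k\in\{2i,2i+1\}$ and $N=d-i$. Both registers are then supported on their
last $N$ coordinates. On these coordinates put $S=I$ if $k$ is even,
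$S=I-e_1e_1^\top$ if $k$ is odd, and $X=H_NS$. The compression of $G_l$ to
the surviving coordinates is the symmetric matrix
$\left(\begin{smallmatrix}0&X^\top\\X&0\end{smallmatrix}\right)$, and on
those coordinates $v^\top H_du$ is half its quadratic form. Since
$X^\top X=-SH_N^2S$,
\begin{equation}
\label{eq:word}
s^k+\mu=\frac{(-1)^{L-1}}{2d}\,\one^\top X(X^\top X)^{L-1}\one
=\frac1{2d}\,\one^\top H_NS(H_N^2S)^{L-1}\one .
\end{equation}
For even $k$ this vanishes, because $H_N^{2L-1}$ is antisymmetric. Thus
$s^k=-\mu$. For the same reason the unedited network has $s=\pm1-\mu$, so the
pair is matched.

For odd $k$, expand the $L$ factors $S=I-e_1e_1^\top$ in \eqref{eq:word}. The
term with no factor $e_1e_1^\top$ vanishes. A term with at least two is
bounded by $|\omega_j\omega_{j'}|$ for some $j+j'\le2L-3$. Using
$\one^\top H_N^je_1=(-1)^j\omega_j$ and \eqref{eq:powers}, the terms with
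exactly one add up to
\[
\sum_{j=0}^{L-1}\omega_{2L-1-2j}\,\omega_{2j}
=\frac{\log^{2L-1}N}{\pi^{2L-1}(2L-1)!}\sum_{j=0}^{L-1}\binom{2L-1}{2j}
+O(\log^{2L-2}N).
\]
The binomial sum is $2^{2L-2}$. Hence, uniformly for $\epsilon d\le N\le d$,
\[
s^k+\mu=\frac{(c_L+o(1))\log^{2L-1}(1/\mu)}{2d}
=\frac{(2+o(1))\mu}{1-\epsilon}.
\]
For small $\mu$ this gives $s^k\ge\mu$. Stopping the chain when $N$ reaches
$\epsilon d$ leaves at least $2(1-\epsilon)d-2$ reversals. Let
$\epsilon\to0$.
\end{proof}

\begin{theorem}[Reversal count at unrestricted depth]
\label{thm:residual}
For every $T>0$ and $C\ge2$, as $\mu\to0$,
\[
\mathcal N_T^{\mathrm{res}}(\mu)
=\frac1\mu\exp\Bigl((4+o(1))\sqrt{\tfrac T\pi\log\tfrac1\mu}\Bigr).
\]
The lower bound is attained at depth $O(\log^2(1/\mu))$, with affine
branches, a convex quadratic $f$, exact collapses, and one chain with
rank-one increments shared by all layers.
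\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:tv} and
Proposition~\ref{prop:residual}, as in the previous proof. For the lower
bound fix $0<\epsilon<\min(T,e^{-T}/2)$ and put
\[
\beta=T-\epsilon,\qquad
d=\Bigl\lfloor\frac1\mu\exp\Bigl((4-\epsilon)
\sqrt{\tfrac\beta\pi\log\tfrac1\mu}\Bigr)\Bigr\rfloor,\qquad
J=\lceil\log^2d\rceil .
\]
The stream is $(u,v,\xi,\xi')\in\mathbb R^{2d+2}$, with
$r_0(x)=(0,0,0,\pm1)$. Take $W_l=I$ and
\begin{gather*}
g_1=\epsilon\Bigl(\frac{\one}{\sqrt{2d}},\frac{\one}{\sqrt{2d}},\xi',0\Bigr),
\qquad
g_l=\frac\beta J(H_du,H_dv,0,0)\quad(2\le l\le J+1),\\
f=\tfrac12\|u-v\|^2+\xi-\mu .
\end{gather*}
Use the chain \eqref{eq:list} in every layer. Throughout,
$\|(u,v)\|\le\epsilon e^\beta\le\frac12$, so Assumption~\ref{ass:residual}
holds with $\beta_1=\epsilon$ and $\beta_l=\beta/J$ for $l\ge2$.

In the unedited network $u=v$ and $s=\pm\epsilon-\mu$, so the pair is
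matched. Along the chain $\xi=0$, and the two inputs have equal selectors.
For even $k$ we have $u=v$ and $s^k=-\mu$. For $k=2i+1$ and $N=d-i$, the
final stream has
\[
u_{i+1}=0,\qquad
v_{i+1}=\frac\epsilon{\sqrt{2d}}\,e_1^\top\Bigl(I+\frac\beta JH_N\Bigr)^J\one .
\]
By \eqref{eq:flow}, uniformly for $d/2\le N\le d$,
\[
s^k+\mu\ge\frac{\epsilon^2}{4d}
\exp\Bigl((4+o(1))\sqrt{\tfrac\beta\pi\log\tfrac1\mu}\Bigr),
\]
which exceeds $2\mu$ for small $\mu$. This gives at least $d-2$ reversals.
Let $\epsilon\to0$.
\end{proof}

\begin{remark}[Interpretation]
Neither leading term depends on $C$, and both extremal networks are affine up
to the final map $f$. Curvature between the sites therefore affects only
lower-order terms. The growth with depth comes from the moving projectors
themselves: each edit changes both what later edits remove and how strongly
the selector responds to earlier ones.
\end{remark}

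\section{An Illustrative Transformer}
\label{sec:transformer}

The network \eqref{eq:network} fits inside the architecture used in
\cite{khemais1}: pre-normalization by RMSNorm, attention, SwiGLU MLPs, and a
linear readout with no final normalization.

\begin{proposition}[Realization]
\label{prop:transformer}
For each $L$ there is $c_L'>0$ with the following property. For all small
$\mu$ there is an $L$-block transformer of this type, with one head per
block, and a matched pair on which nested edits of the heads' output matrices
produce at least $c_L'\mu^{-1}\log^{2L-1}(1/\mu)$ reversals at margin $\mu$,
all with exact collapse. The embeddings have root mean square $\sqrt3$, every
matrix in the blocks has norm at most $\sqrt2$, and the readout has norm
$d_{\mathrm{model}}^{-1/2}$.
\end{proposition}

\begin{proof}
Start from \eqref{eq:network} at margin $\mu'=(3L+4)^{L+1}\mu$. The stream
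has registers $0,\dots,L$, each holding a vector
$(u,v,\xi,\zeta)\in\mathbb R^{2d+2}$, and one output coordinate. Measure the
stream in units of $\sqrt{d_{\mathrm{model}}}$. In these units, RMSNorm with
unit scale and constant $\varepsilon\in(0,1]$ is
$r\mapsto r/\sqrt{\|r\|^2+\varepsilon}$. The selector is the output
coordinate in the same units.

Each input is a single token, embedded as $(a(x),1)$ in register $0$, so
every attention weight equals $1$. Head $1$ copies register $0$ to register
$1$. For $l\ge2$, the value matrix of head $l$ applies $G_{l-1}\oplus1$ to
register $l-1$, and its output matrix copies the result to register $l$. All
MLPs but the last are zero. Edit each head by $P^k\oplus0$. Register $l$ then
holds $\lambda_l(z_l^k,1)$, where $\lambda_l$ is a product of $l$
normalization factors. Inductively $3\le\|r\|^2\le3(L+1)$ at every
normalization, so each factor lies in $[(3L+4)^{-1/2},1]$.

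Write the quadratic form
$(-1)^{L-1}v^\top H_du+\xi\zeta-\mu'\zeta^2$ on register $L$ as
$\sum_i\nu_i\langle w_i,\cdot\rangle^2$, with orthonormal $w_i$. For small
$\mu$ we have $|\nu_i|\le1$. For each $i$ give the last MLP two hidden units,
one with gate and up rows $w_i$ and one with gate and up rows $-w_i$. Both
write to the output coordinate with weight $\nu_i/\sqrt{d_{\mathrm{model}}}$.
The norm bounds hold because $d_{\mathrm{model}}\ge2(2d+2)$. Since
\[
t\,\mathrm{SiLU}(t)+(-t)\,\mathrm{SiLU}(-t)=t^2,
\]
this MLP computes the quadratic form exactly. The selector is therefore
$\lambda^2f(z_L^k)$, where $\lambda$ is a product of $L+1$ normalization
factors and $\lambda^2\ge(3L+4)^{-L-1}$. The same formula holds without
edits, so the pair is matched. Along the chain, $\lambda$ is the same for the
two inputs, so the collapses remain exact. Theorem~\ref{thm:fixed} at margin
$\mu'$ gives the count.
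\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{What is established.} Theorems~\ref{thm:fixed}
and~\ref{thm:residual} determine the worst-case number of reversals from
bounds on derivatives and activations alone. The upper bounds hold for the
fully recomputed network, at any width, and for any choice of nested
subspaces, including subspaces estimated from data. The constructions show
that exactness of the collapses gives no extra stability to leading order,
and neither does sharing the projector between layers.

These are asymptotic statements with $L$ or $T$ fixed. A chain with $n$
reversals removes total rank at least $n$, so the laws concern long sweeps in
wide networks. They do not predict the behavior of the very low-rank edits
tested in \cite{khemais1}. The derivative bounds available for trained
networks can also be loose \cite{khemais2}. Proposition~\ref{prop:transformer}
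matches the order of Theorem~\ref{thm:fixed} but not its constant, and the
lower bound of Theorem~\ref{thm:residual} is proved only in the model
\eqref{eq:residual}.

\paragraph{What remains open.} Experimenters often order directions by
singular value. We do not know whether, in trained networks, this order
behaves like the random order of Proposition~\ref{prop:random} or retains
some of the logarithms. It would also be useful to have an estimate of
$\mathcal N_L(\mu)$ that stays sharp when $L$ grows with $1/\mu$.

\section{Conclusion}
\label{sec:conclusion}

The polarity of an exact collapse can change every time one more direction is
removed. Under fixed derivative bounds, however, many reversals force a small
margin, and the count at margin $\mu$ is at most $\mu^{-1-o(1)}$ at every
width. The worst-case excess over the affine rate has order
$\log^{2L-1}(1/\mu)$ for $L$ edited sites, and is
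$\exp(\Theta(\sqrt{\log(1/\mu)}))$ for a residual network of unrestricted
depth. A reported polarity should therefore come with its margin and the
range of ranks over which it holds.

\end{document}
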